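# Clustering under Euclidean Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation resilience is meant to model inaccurate data. For points in Euclidean space, however, the known algorithms need the optimum to survive perturbations that no movement of the points can produce. Balcan and Liang proposed the natural alternative, in which the perturbed distances must themselves be Euclidean.

We show that *every* Euclidean $k$-median or $k$-means instance has a Euclidean perturbation, by an absolute constant factor $\alpha$, whose optimal clustering can be found exactly in polynomial time. The centers may be data points or arbitrary points of the perturbed space. Consequently, if Euclidean $\alpha$-perturbations change the optimum on at most an $\epsilon$ fraction of the points, we recover it up to that same fraction. Nothing is assumed about the dimension, the number of clusters, or their sizes. We also give an exact algorithm for resilient $k$-means instances whose centers are the centroids of the moved points.

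## 1 Introduction

The $k$-median and $k$-means objectives are NP-hard to optimize. Bilu and Linial [7] suggested concentrating on instances whose optimum is unchanged when each distance is multiplied by a factor in $[1,\alpha]$. Balcan and Liang [5] relaxed this to $(\alpha,\epsilon)$-perturbation resilience, which lets an $\epsilon$ fraction of the points change clusters.

When the data are feature vectors, the uncertain quantities are the coordinates. In a footnote to their open questions, Balcan and Liang therefore proposed a version of both definitions in which the perturbed distances are Euclidean and arise from changing the coordinates. This assumption is weaker, and the existing arguments do not apply to it.

Those arguments typically shrink the distances from points to their centers by a large factor relative to all other distances. Euclidean geometry forbids this. For any finite set and any center, the average squared distance between members is at most twice their average squared distance to the center. Thus no deformation, however large, gives a center much advantage over a typical member of its cluster.

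**Our Results.** In Section 3 we prove a theorem that needs no resilience assumption. For an absolute constant $\alpha$, a deterministic polynomial time algorithm takes any instance and outputs a clustering that is exactly optimal for an explicit Euclidean $\alpha$-perturbation. The same clustering is optimal with or without Steiner points. Without them, the perturbation can be realized in dimension $O(\log^2 n)$. For comparison, replacing the data by its single-linkage ultrametric gives the factor $n-1$, and we know of no better earlier bound.

In Section 4 we apply this to the definitions proposed in [5]. We obtain the optimal clustering under $\alpha$-resilience to Euclidean perturbations, and an $\epsilon$-close clustering under $(\alpha,\epsilon)$-resilience. If every cluster holds a fraction $\rho\ge100\epsilon$ of the points, we also obtain a $(1+O(\epsilon/\rho))$-approximation for $k$-median. This is the form of guarantee proved in [5] under resilience to arbitrary perturbations.

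In Section 5 we let the $k$-means centers be the centroids of the moved points, and solve $25$-resilient instances exactly.

The constant in Sections 3 and 4 is very large (about $10^{30}$). We have chosen parameters to keep the proofs short.

**Related Work.** For center-based objectives, exact algorithms were given for $\alpha=3$ by Awasthi, Blum and Sheffet [4], for $1+\sqrt2$ in [5], and for $2$ by Angelidakis, Makarychev and Makarychev [2]. The last result needs only metric perturbations, but these need not be Euclidean. The algorithms for low-dimensional inputs in [1, 11] also assume resilience to non-Euclidean perturbations. Dutta, Vijayaraghavan and Wang [9] do move the points, but study a different, additive notion of stability.

Closest to ours is the work of Makarychev and Makarychev [14]. They call an algorithm *certified* if it always returns an optimum of some perturbation of its input, and they give such algorithms for $k$-median and $k$-means. Related analyses of local search are due to Cohen-Addad and Schwiegelshohn [8] and Balcan and White [6]. None of these keeps the perturbation Euclidean. In this terminology, Theorem 3.1 is an $O(1)$-certified algorithm with Euclidean perturbations, which we recall is also asked for in the survey [15].

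We use several known tools. Our radii and greedy selection follow Mettu and Plaxton [16]. Lemma 3.5 is a proximal map in the sense of Moreau. Lemma 3.6 uses kernels of Schoenberg [17], with separate coordinates for separate scales as in Assouad [3]. Adding coordinates to restore the distances lost by a Lipschitz map is the idea behind outer bi-Lipschitz extensions [13].

## 2 Notation and Preliminaries

An instance consists of a set $S$ of $n$ distinct rational points in $\mathbb R^m$ and an integer $1\le k<n$. We write $d$ for the Euclidean distance, $d(x,F)=\min_{y\in F}d(x,y)$, $B(x,r)$ for the closed ball, and $N(x,r)=|S\cap B(x,r)|$.

Centers come from a closed set $Y$ with $S\subseteq Y\subseteq\mathbb R^m$. The case $Y=S$ is the $k$-median setting of [5], while $Y=\mathbb R^m$ allows all Steiner points. The cost of a set $F\subseteq Y$ with $|F|\le k$ is $\sum_{x\in S}d(x,F)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. An *optimal clustering* assigns each point to a nearest center of a minimum cost set $F$.

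**Definition 2.1.** A function $d'$ on $Y\times Y$ is a *Euclidean $\alpha$-perturbation* if $d\le d'\le\alpha d$ and $d'(x,y)=\|f(x)-f(y)\|$ for some map $f$ from $Y$ into Hilbert space.

**Definition 2.2.** Let $\mathcal C=\{C_1,\dots,C_k\}$ be an optimal clustering. A clustering $\mathcal C'$ is *$\epsilon$-close* to $\mathcal C$ if, after renumbering, $\sum_i|C_i\setminus C'_i|\le\epsilon n$. The instance is *$(\alpha,\epsilon)$-Euclidean resilient* if every optimal clustering under every Euclidean $\alpha$-perturbation is $\epsilon$-close to $\mathcal C$.

## 3 Euclidean Perturbations for the $k$-Median and $k$-Means Objectives

**Theorem 3.1.** There is an absolute constant $\alpha$ with the following property. For every $S$, $k$ and $z\in\{1,2\}$, Algorithm 1 runs in polynomial time, and there is an explicit Euclidean $\alpha$-perturbation $d'$ of $\mathbb R^m$ under which its output is an optimal clustering, for every choice of $Y$.

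**Intuition.** We choose $k$ well-separated points, called hubs, each with a comparable amount of cost depending on it. We then push all points into the convex hull of the hubs. To restore the lost distances, we lift each point into new dimensions, in a direction that changes rapidly with its position. A lifted point can now beat the hubs only for data very close to it.

There may be much data that close. Such heavy spots form small isolated groups, however, and we pull each group next to a hub beforehand. After this, no new center gains enough to pay for abandoning a hub.

Moving a center slightly away from its hub may still help. One last coordinate makes such moves invisible to distant points, so they do not change the partition.

We fix the constants
$$A=1600,\quad \xi=10^{-5},\quad \eta=10^{-12},\quad \delta=10^{-15},\quad \beta=10^{-23}.$$
The maps $\varphi$ and $P$ and the numbers $b_c$ are defined below.

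> **Algorithm 1.** Clustering under Euclidean perturbations
>
> **Input:** $S$, $k$, $z$.
> 1. Compute $k$ hubs $H\subseteq S$ (Lemma 3.3).
> 2. For each $x\in S$, compute $g(x)=P(\varphi(x))$ (Lemmas 3.4 and 3.5).
> 3. Assign $x$ to a hub $c$ minimizing $\|g(x)-c\|^2+b_c^2$.
>
> **Output:** The resulting $k$ clusters.

### 3.1 The Steps of the Algorithm

Let $d_j(x)$ be the distance from $x\in\mathbb R^m$ to its $j$th nearest point of $S$. For $t>0$ define
$$s_t(x)=\min_{1\le j\le n}\max\{d_j(x),\,t\,j^{-1/z}\}.$$

**Fact 3.2.** The function $s_t$ is $1$-Lipschitz, $t/n\le s_t\le s_{2t}\le2s_t$, and $s_t\le t$ on $S$. Moreover,
$$N(x,s_t(x))\,s_t(x)^z\ge t^z,\qquad N(x,r)\,s_t(x)^z\le t^z\quad\text{for } r<s_t(x).\tag{1}$$

*Proof.* The first sentence follows from the definition. For the first inequality of (1), use the minimizing $j$. For the second, suppose $j=N(x,r)\ge1$. Then $d_j(x)<s_t(x)$, so $tj^{-1/z}\ge s_t(x)$. ∎

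**Lemma 3.3.** In polynomial time we can find $t$ and $H\subseteq S$ with $|H|=k$ such that, writing $s=s_t$, $r(x)=d(x,H)$ and $b_c=200\,s(c)$,

1. $d(c,c')>8\max\{b_c,b_{c'}\}$ for distinct $c,c'\in H$;
2. $r(x)\le9A\,s(x)$ for all $x\in\mathbb R^m$.

*Proof.* Build $G_t$ by scanning $S$ in increasing order of $s_t$, keeping $x$ if it is farther than $As_t(x)$ from all points kept so far. The set $G_t$ satisfies part 1. Also, each $x\in S$ is within $As_t(x)$ of some $c\in G_t$ with $s_t(c)\le s_t(x)$.

All $n$ points are kept when $At$ is below the smallest distance in $S$. Only one is kept when $t/n$ exceeds the largest. So we can find a power of two $t$ with $|G_{2t}|\le k<|G_t|$. For each $c\in G_{2t}$, put into $H$ a point of $G_t$ within $As_t(c)$ of it. Then add further points of $G_t$ until $|H|=k$.

Part 1 holds because $H\subseteq G_t$. For $p\in S$ we have $r(p)\le2As_{2t}(p)\le4As(p)$. Any $x\in\mathbb R^m$ is within $s(x)$ of some $p\in S$, and then $s(p)\le2s(x)$. This gives part 2. ∎

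Call $p\in S$ *heavy* if $N(p,\delta s(p))\,s(p)^z\ge\eta t^z$.

**Lemma 3.4.** There is an $O(1)$-Lipschitz map $\varphi:\mathbb R^m\to\mathbb R^m$ that sends every heavy point to a hub and satisfies
$$d(x,\varphi(x))+d(\varphi(x),H)\le2r(x)\quad\text{for all }x.\tag{2}$$

*Proof.* Join heavy points $p,q$ by an edge if $d(p,q)\le\delta\max\{s(p),s(q)\}$. We first show that the component of $p$ lies in $B(p,\sigma/10)$, where $\sigma=s(p)$.

Suppose a path from $p$ leaves this ball. Up to its first exit, its vertices have $s\le2\sigma$ and its edges have length at most $2\delta\sigma$. For each integer $0\le i\le1/(100\delta)$, let $q_i$ be the vertex just before the path first leaves $B(p,10i\delta\sigma)$. Then $(10i-2)\delta\sigma<d(p,q_i)\le10i\delta\sigma$. The balls $B(q_i,\delta s(q_i))$ are therefore disjoint and lie in $B(p,\sigma/2)$. Each contains at least $\eta t^z/(4\sigma^z)$ data points. Hence
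$$N(p,\sigma/2)\,\sigma^z>\frac{\eta}{400\delta}\,t^z>t^z,$$
contradicting (1).

Choose a representative of each component. For heavy $p$, let $\gamma(p)$ be a hub nearest to its representative, the same hub for the whole component. Let $U_p$ be the open ball of radius $\delta s(p)/2$ around $p$. If $\gamma(p)\ne\gamma(p')$, then $p$ and $p'$ are not adjacent, so $U_p\cap U_{p'}=\emptyset$.

Next we show that $d(x,\gamma(p))\le2r(x)$ for $x\in U_p$. The representative $q$ satisfies $d(x,q)\le s(x)/8$.

- If $r(x)\ge s(x)/4$, then $d(x,\gamma(p))\le r(x)+2d(x,q)\le2r(x)$.
- Otherwise, the hub $c$ nearest to $x$ has $s(c)\ge3s(x)/4$. Then $d(q,c)\le s(c)/2$, so $\gamma(p)=c$ by Lemma 3.3(1).

Now define
$$w_c(x)=\max_{p:\,\gamma(p)=c}\Big(1-\frac{4d(x,p)^2}{\delta^2s(p)^2}\Big)_+,\qquad \varphi(x)=x+\sum_{c\in H}w_c(x)(c-x),$$
where an empty maximum is $0$. At most one $w_c(x)$ is nonzero. So $\varphi(x)$ lies on a segment of length at most $2r(x)$ from $x$ to a hub, which proves (2). For heavy $p$ we have $\varphi(p)=\gamma(p)$.

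For the Lipschitz bound, suppose $w_c(x)\ge w_c(y)$ and $w_c(x)>0$, with the maximum attained at $p$. Then $w_c(x)-w_c(y)\le4d(x,y)/(\delta s(p))$ and $d(x,c)\le2r(x)\le36As(p)$. Thus the term of $c$ changes by at most $(1+144A/\delta)\,d(x,y)$ between $x$ and $y$. At most two terms change. ∎

For a probability distribution $\pi$ on $H$ with mean $\mu_\pi$, and for $p\in\mathbb R^m$, let
$$Q_p(\pi)=\|p-\mu_\pi\|^2+\sum_c\pi_c\|p-c\|^2.$$
Let $\pi^p$ minimize $Q_p$, and let $P(p)$ be its mean.

**Lemma 3.5.** The map $P$ is well defined and $2$-Lipschitz. Furthermore,

1. $\|p-P(p)\|\le d(p,H)$ and $\sum_c\pi^p_c\|p-c\|^2\le2d(p,H)^2$;
2. if $c\in H$ and $d(p,c)\le2b_c$, then $P(p)=c$.

*Proof.* We have
$$Q_p(\pi)=\|\mu_\pi\|^2-4\langle p,\mu_\pi\rangle+\sum_c\pi_c\|c\|^2+2\|p\|^2.$$
By first-order optimality, $Q_p(\pi)-Q_p(\pi^p)\ge\|\mu_\pi-P(p)\|^2$ for all $\pi$, so the mean of a minimizer is unique. Apply this with $\pi=\pi^q$, exchange $p$ and $q$, and add. We get
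$$4\langle p-q,P(p)-P(q)\rangle\ge2\|P(p)-P(q)\|^2,$$
which is the Lipschitz bound.

Comparison with a point mass gives $Q_p(\pi^p)\le2d(p,H)^2$. By Jensen's inequality the first term of $Q_p$ is at most the second, so part 1 follows. For part 2, put the origin at $c$. Every other hub $c'$ has $\|c'\|^2-4\langle p,c'\rangle>0$ by Lemma 3.3(1), so the point mass at $c$ is the minimizer. ∎

### 3.2 Constructing the Perturbation

Let $g=P\circ\varphi$. Let $c(x)$ be a hub nearest to $\varphi(x)$, and put
$$\ell(x)=d(\varphi(x),H),\qquad a(x)=8\ell(x)+\xi r(x),\qquad \tau(x)=a(x)/b_{c(x)}.$$
The point $x$ will be lifted by the amount $a(x)$. The maps $g$ and $a$ are $O(1)$-Lipschitz, and Lemmas 3.4 and 3.5 give
$$\xi r(x)\le a(x)\le17r(x),\qquad\|g(x)-x\|\le2r(x),\qquad\|g(x)-c(x)\|\le a(x)/4.\tag{3}$$
They also give $g(x)=c(x)$ whenever $\tau(x)\le16$, and $a(p)=\xi r(p)$ for heavy $p$.

**Lemma 3.6.** There is an $O(1)$-Lipschitz map $v$ from $\mathbb R^m$ into Hilbert space with $\|v(x)\|=a(x)$ such that

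1. $\langle v(x),v(y)\rangle=0$ if $a(x)\ge4a(y)$;
2. $\langle v(x),v(y)\rangle\le\dfrac{a(x)a(y)}{1+d(x,y)^2/(\beta a(y))^2}$ if $a(y)>0$.

*Proof.* The identity $(1+u)^{-1}=\int_0^\infty e^{-\lambda}e^{-\lambda u}\,d\lambda$ shows that the following kernel is a mixture of Gaussian kernels, and hence positive definite. So for each $j\in\mathbb Z$ there are unit vectors $u_j(x)$ with
$$\langle u_j(x),u_j(y)\rangle=\big(1+4d(x,y)^2/(\beta2^j)^2\big)^{-1}.$$
We use orthogonal spaces for different $j$.

Define a curve $\omega$ in $\ell_2(\mathbb Z)$ as follows. Let $\omega(0)=0$. For $2^j\le\lambda\le2^{j+1}$, let $\omega(\lambda)$ be the vector of length $\lambda$ in the direction $(2^{j+1}-\lambda)e_j+(\lambda-2^j)e_{j+1}$. This curve is $5$-Lipschitz, and $\omega_j(\lambda)\ne0$ only if $\lambda/2<2^j<2\lambda$. Set
$$v(x)=\sum_j\omega_j(a(x))\,u_j(x).$$

In part 1, the two points use no common $j$. In part 2, every $j$ used by $y$ has $2^j<2a(y)$, and we apply Cauchy–Schwarz. Finally, $\|u_j(x)-u_j(y)\|\le3d(x,y)/(\beta2^j)$, and every $j$ used by $y$ has $2^j>a(y)/2$. Hence
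$$\|v(x)-v(y)\|\le5|a(x)-a(y)|+6d(x,y)/\beta.\qquad∎$$

Define a continuous function $\psi$ by $\psi(\tau)=\sqrt{1-\tau^2}$ on $[0,\frac14]$. Let it be constant on $[\frac14,2]$, decrease linearly to $0$ on $[2,3]$, and vanish afterwards. It is $1$-Lipschitz. Put
$$h(x)=b_{c(x)}\psi(\tau(x)),\qquad f(x)=(g(x),v(x),h(x)),\qquad d'(x,y)=\|f(x)-f(y)\|.$$
For a hub $c$ we have $f(c)=(c,0,b_c)$.

**Lemma 3.7.** A constant multiple of $d'$ is a Euclidean $O(1)$-perturbation of $d$.

*Proof.* We can write
$$h(x)=\sum_c b_c\,\psi\big((8\|\varphi(x)-c\|+\xi r(x))/b_c\big),$$
since only the term of $c(x)$ can be nonzero. Each term is $O(1)$-Lipschitz, so $h$ and $f$ are too.

For the lower bound, let $\Delta=d(x,y)>0$. If $\Delta\ge8\max\{r(x),r(y)\}$, then $\|g(x)-g(y)\|\ge\Delta/2$ by (3). Otherwise, assume $a(y)\ge a(x)$, so that $a(y)\ge\xi\Delta/8$. With $\kappa=(1+\Delta^2/(\beta a(y))^2)^{-1}$, Lemma 3.6(2) gives
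$$\|v(x)-v(y)\|^2\ge(1-\kappa)\,a(y)^2\ge\tfrac12\min\{a(y),\Delta\}^2.$$
In both cases $d'(x,y)\ge\xi\Delta/12$. ∎

Scaling does not affect optimal clusterings, so we continue to work with $d'$.

### 3.3 Structure of the Perturbed Instance

Let $D(x)=d'(x,H)$ and $Z_c(u)=\{x\in\mathbb R^m:c(x)=c,\ \tau(x)\le u\}$. We begin with three estimates.

**Claim 3.8.**

1. $D(x)\le d'(x,c(x))\le\frac32a(x)$.
2. If $g(y)=c$ for a hub $c\ne c(x)$, and $a(x)\le2b_c$, then $d'(x,y)>D(x)$.
3. If $u<u'\le8$, $x\in Z_c(u)$ and $y\notin Z_c(u')$, then $d'(x,y)\ge\min\{u'-u,6\}\,b_c$.

*Proof.* (1) The three parts of $f(x)-f(c(x))$ have lengths at most $a(x)/4$, $a(x)$ and $a(x)$. The last bound holds because $\psi$ is $1$-Lipschitz.

(2) By (3), $d'(x,y)\ge\|g(x)-c\|>8b_c-b_c/2$. On the other hand, $D(x)\le3b_c$.

(3) If $a(y)>u'b_c$, then $d'(x,y)\ge a(y)-a(x)\ge(u'-u)b_c$. Otherwise $c(y)\ne c$ and $\|g(y)-c(y)\|\le2b_c$. Since $g(x)=c$, we get $d'(x,y)\ge6b_c$. ∎

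If $y\in Z_c(3)$, then $g(y)=c$. Writing $\tau=\tau(y)$ and $b=b_c$, we then have for every $x$
$$d'(x,y)^2-d'(x,c)^2=b^2\big(\tau^2+\psi(\tau)^2-1\big)+2b\,h(x)\big(1-\psi(\tau)\big)-2\langle v(x),v(y)\rangle.\tag{4}$$
The first two terms on the right are nonnegative. The first vanishes for $\tau\le\frac14$, and is at least $\frac34a(y)^2$ for $\tau\ge\frac12$.

The key property is that no center can improve much on the hubs.

**Lemma 3.9.** For $y\in\mathbb R^m$, let $T(y)=\{x\in S:2\langle v(x),v(y)\rangle>a(y)^2/5\}$. Then

1. $d'(x,y)\ge D(x)$ for all $x\in S\setminus T(y)$;
2. $\sum_{x\in T(y)}D(x)^z\le t^z$.

*Proof.* (1) Let $c=c(y)$, $b=b_c$ and $\tau=\tau(y)$. There are three cases.

*Case 1: $\tau>3$.* Here $h(y)=0$. With $E=\|g(x)-g(y)\|^2+a(x)^2+h(x)^2$, we have
$$d'(x,y)^2\ge E+\tfrac45a(y)^2.$$
We compare $y$ with a random hub $c'$ drawn from $\pi^{\varphi(y)}$. Its mean is $g(y)$, and its variance is at most $2\ell(y)^2$ by Lemma 3.5(1). For $c'\ne c$ we have $b_{c'}\le d(c,c')/8\le\|\varphi(y)-c'\|/4$. So $\mathbb E\,b_{c'}^2\le b^2+\ell(y)^2/8$, and
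$$D(x)^2\le\mathbb E\,d'(x,c')^2\le E+3\ell(y)^2+b^2\le E+\big(\tfrac3{64}+\tfrac19\big)a(y)^2\le d'(x,y)^2.$$

*Case 2: $\frac12\le\tau\le3$.* The first term of (4) outweighs the last, so $d'(x,y)\ge d'(x,c)$.

*Case 3: $\tau<\frac12$.* If $\langle v(x),v(y)\rangle=0$, then (4) is nonnegative. Otherwise $a(x)<4a(y)<2b$. If $c(x)\ne c$, apply Claim 3.8(2). If $c(x)=c$, then $h(x)\ge\psi(\frac14)b>0.96b$. Also, $1-\psi(\tau)\ge\frac12\min\{\tau,\frac14\}^2\ge\tau^2/8$. So the second term of (4) is at least $0.24\,a(y)^2$ and outweighs the last.

(2) Let $x\in T(y)$. By Lemma 3.6(1), $a(y)/4<a(x)<4a(y)$. Lemma 3.6(2) then gives $d(x,y)<7\beta a(y)$.

Let $p\in T(y)$ maximize $a$. Since $a(p)\le153As(p)$, every $x\in T(y)$ satisfies
$$d(x,p)\le56\beta a(p)\le\delta s(p).$$
By Claim 3.8(1), the sum is therefore at most $N(p,\delta s(p))\,(\frac32a(p))^z$.

If $p$ is not heavy, this is at most $\eta(230A)^zt^z\le t^z$. If $p$ is heavy, then $\frac32a(p)=\frac32\xi r(p)\le s(p)$, and the bound follows from (1). ∎

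Call a set $\{y_c\}_{c\in H}$ a *transversal* if $y_c\in Z_c(\frac14)$ for each $c$. The set $H$ is a transversal. We next show that all transversals induce the same clusterings.

**Lemma 3.10.** Let $F=\{y_c\}$ be a transversal and $x\in S$.

1. If $x\in Z_c(3)$, then $d'(x,y_c)<d'(x,y)$ for every $y\notin Z_c(8)$.
2. If $\tau(x)>3$, then $d'(x,F)=D(x)$.
3. In either case, $y_c$ is a $d'$-nearest member of $F$ to $x$ if and only if $c$ minimizes $\|g(x)-c\|^2+b_c^2$.

*Proof.* Suppose $x\in Z_c(3)$. Then $d'(x,y_c)^2\le((\frac{13}4)^2+1)b_c^2<16b_c^2$, whereas $d'(x,y)\ge5b_c$ by Claim 3.8(3). This proves part 1. Since $g(x)=c$, the hub $c$ is also the unique minimizer in part 3.

Now suppose $\tau(x)>3$, so that $h(x)=0$, and fix a hub $c$.

- If $a(x)\ge b_c$, then $a(x)\ge4a(y_c)$ and all three terms of (4) vanish. Hence $d'(x,y_c)=d'(x,c)$.
- If $a(x)<b_c$, then $c\ne c(x)$. By Claim 3.8(2), both $d'(x,y_c)$ and $d'(x,c)$ exceed $D(x)$.

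So the minima over $F$ and over $H$ are equal, and are attained at the same indices. Part 3 follows because $d'(x,c)^2=\|g(x)-c\|^2+b_c^2+a(x)^2$. ∎

*Proof of Theorem 3.1.* Let $F\subseteq Y$ with $|F|\le k$, and suppose $F$ is not a transversal. We find a strictly cheaper transversal in $Y$.

Call a hub $c$ *settled* if $F$ has exactly one point in $Z_c(8)$ and that point lies in $Z_c(\frac14)$. Let $F_0$ consist of these points, and let $F_1=F\setminus F_0$. If $q$ hubs are unsettled, then $q\ge1$ and $|F_1|\le q$.

Call $c$ *vacant* if $F\cap Z_c(\frac14)=\emptyset$. An unsettled hub that is not vacant has at least two points of $F_1$ in $Z_c(8)$. These sets are disjoint, so at least $q/2$ hubs are vacant.

Let $F'$ be $F_0$ together with the unsettled hubs. This is a transversal contained in $Y$. By Lemma 3.10, a point in $Z_c(3)$ for a settled $c$ pays the same under $F$ and $F'$.

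Every other point $x$ has $d'(x,F')=D(x)$, and hence $d'(x,F_0)\ge D(x)$. By Lemma 3.9, such a point can pay less under $F$ only if it lies in $T(y)$ for some $y\in F_1$. The total saved in this way is at most $qt^z$.

Now let $c$ be vacant and $x\in S\cap B(c,s(c))$. By (2) and (3), $c(x)=c$ and $a(x)\le17s(c)$. Claim 3.8(1), and Claim 3.8(3) with $u=\frac{17}{200}$ and $u'=\frac14$, give
$$d'(x,F')\le26s(c),\qquad d'(x,F)\ge33s(c).$$
By (1), these points together pay at least $7t^z$ more under $F$. The balls $B(c,s(c))$ are disjoint, so the cost of $F$ exceeds that of $F'$ by at least
$$\tfrac72qt^z-qt^z>0.\tag{5}$$

The sets $Y\cap Z_c(\frac14)$ are compact and nonempty, so a cheapest transversal exists. By (5) it is optimal. By Lemma 3.10(3), the output of Algorithm 1 assigns every point to a nearest member of it. Lemma 3.7 completes the proof of correctness.

*Running Time.* For $x\in S$, the quantities $s(x)^2$ and $\varphi(x)$ are rational of polynomial size, and all comparisons can be made on squares. Computing $P(\varphi(x))$ is a rational convex quadratic program, which can be solved exactly in polynomial time [12]. The algorithm never needs to construct $v$ or $h$. ∎

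### 3.4 Perturbing the Coordinates

**Theorem 3.11.** When $Y=S$, a polynomial time algorithm outputs a clustering that is optimal for a Euclidean $O(1)$-perturbation realized by a map $S\to\mathbb R^{O(\log^2n)}$.

*Proof.* The Johnson–Lindenstrauss lemma gives, for any $M$ vectors, a linear map into dimension $O(\theta^{-2}\log M)$ that preserves their lengths within $1\pm\theta$. Such a map can be found deterministically in polynomial time [10]. We use it to reduce to $m=O(\log n)$ and then run Algorithm 1. It remains to modify $v$ on $S$ in the analysis.

First, replace each family $\{u_j(x)\}_{x\in S}$ by unit vectors in dimension $O(\log n)$, changing pairwise distances by factors within $1\pm10^{-3}$. To do so, apply the lemma to a constant-size net of the unit circle in each plane spanned by two of the vectors, and normalize the images. The linear map is nearly isometric on each such plane, so it changes angles there by a factor close to $1$.

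Inner products of the $u_j$ change by at most $0.003$, so the bound $d(x,y)<7\beta a(y)$ in Lemma 3.9 still holds. Lemma 3.7 also still holds, because
$$\|v(x)-v(y)\|^2=\|\omega(a(x))-\omega(a(y))\|^2+\sum_j\omega_j(a(x))\,\omega_j(a(y))\,\|u_j(x)-u_j(y)\|^2.$$

Second, since $a=O(t)$ on $S$, only $O(\log n)$ scales with $2^j\ge t/(100n)$ are used. These keep their own coordinates. All smaller scales share four further blocks of coordinates, according to $j\bmod4$.

This preserves $\|v(x)\|$ and at most doubles the Lipschitz constant. If $a(x)$ and $a(y)$ differ by a factor below $4$, the two points use at most four consecutive scales, and nothing changes. Otherwise $\|v(x)-v(y)\|\ge\frac34\max\{a(x),a(y)\}$, which suffices for Lemma 3.7.

Lemma 3.6(1) can now fail, but only when $a(x),a(y)<t/(50n)$. This threshold is below every $b_c$, so Case 3 of Lemma 3.9 and Lemma 3.10 are unaffected. The new members of $T(y)$ add at most $n\,(3t/(100n))^z\le t^z$ to the sum in Lemma 3.9(2). Thus (5) becomes $\frac72qt^z-2qt^z>0$. ∎

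## 4 $(\alpha,\epsilon)$-Resilience to Euclidean Perturbations

Let $\alpha$ be a constant large enough for Theorems 3.1 and 3.11.

**Theorem 4.1.** For any $(\alpha,\epsilon)$-Euclidean resilient $k$-median or $k$-means instance, we can find in polynomial time a clustering that is $\epsilon$-close to the optimum. For $\epsilon=0$ it is the optimum. If $Y=S$ and $m\ge C\log^2n$, for an absolute constant $C$, resilience is needed only for perturbations that move the points within $\mathbb R^m$.

*Proof.* By Theorem 3.1 or Theorem 3.11, the output is optimal under an allowed perturbation. ∎

**Note.** On an arbitrary instance the output is still an $\alpha^z$-approximation. Without a lower bound on cluster sizes, one cannot expect near-optimal cost: the problem remains APX-hard even under $(\alpha,\epsilon)$-resilience to arbitrary perturbations [6]. With such a bound, one can.

**Theorem 4.2.** Suppose a $k$-median instance with $Y=S$ is $(\alpha,\epsilon)$-Euclidean resilient, and $0<\epsilon\le\rho/100$, where $\rho=\min_i|C_i|/n$. Then a $(1+O(\epsilon/\rho))$-approximation can be found in polynomial time.

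*Proof.* Let $C_i'$ be the cluster from Theorem 4.1 matched to $C_i$. Each of $C_i\setminus C_i'$ and $C_i'\setminus C_i$ has at most $\epsilon n\le|C_i|/100$ points. Let $c_i$ be the optimal center of $C_i$ and $\Phi_i$ its cost.

Find the smallest ball $B(p,R)$ with $p\in S$ that contains three quarters of $C_i'$. By Markov's inequality around $c_i$, we have $R\le5\Phi_i/|C_i|$. The ball contains at least two thirds of $C_i$. So replacing $c_i$ by $p$ would save at least
$$\big(\tfrac23(d(p,c_i)-2R)-\tfrac13d(p,c_i)\big)|C_i|,$$
and optimality forces $d(p,c_i)\le4R$.

Choose $c_i'\in S\cap B(p,4R)$ minimizing the cost of $C_i'$, with costs evaluated to relative accuracy $1/n^2$. The point $c_i$ is a candidate, and $d(c_i,c_i')\le8R$. Hence serving $C_i$ from $c_i'$ costs at most
$$\Phi_i+2\epsilon n\cdot8R\le(1+80\epsilon/\rho)\Phi_i,$$
apart from rounding. To make the rounding error at most $O(R)$, we compare the costs after subtracting $d(x,p)$ from each term. This error is absorbed in the bound if $\epsilon n\ge1$; otherwise $C_i'=C_i$, and we evaluate to relative accuracy $\epsilon$ instead. Summing over $i$ proves the theorem. ∎

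## 5 $\alpha$-Resilience for $k$-Means with Centroid Centers

So far the candidate centers have moved together with the data. For $k$-means there is a second natural model, in which only $S$ moves and each cluster is served by the centroid of its moved points.

**Theorem 5.1.** Suppose $\mathcal C$ is the unique optimal centroid $k$-means clustering of $f(S)$ for every map $f:S\to\mathbb R^{m+2}$ of distortion at most $25$. Then $\mathcal C$ can be found in polynomial time.

*Proof.* Assume $k\ge2$ and fix $C_i$. Let $p\in C_i$ and $q\notin C_i$ be a closest such pair, with $q\in C_j$, and let $\lambda=d(p,q)$. Let $\mu_i,\mu_j$ be the two centroids and $L=\|\mu_j-\mu_i\|$. We use the fact that, in an optimal clustering, each point is at least as close to its own centroid as to any other.

We first show that $L\le4\lambda$. Suppose not, and let
$$u(x)=\langle x,\mu_j-\mu_i\rangle/L+2\min\{d(x,q),\lambda\}.$$
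The map $f(x)=(x,2u(x))$ has distortion at most $\sqrt{37}$. We have $u(q)-u(p)\le-\lambda$. The mean of $u$ on $C_j$ exceeds its mean on $C_i$ by at least $L-2\lambda>L/2$. So the new centroids satisfy
$$\langle f(q)-f(p),\mu_j'-\mu_i'\rangle\le\lambda L-2\lambda L<0.$$
Then $p$ or $q$ is closer to the other's centroid, a contradiction.

Next suppose $C_i$ splits into nonempty parts $V$ and $V'$, with $|V'|\le|V|$, at distance at least $\lambda$ from each other. Put
$$w(x)=(1-d(x,C_j)/\lambda)_+,\qquad w'(x)=\min\{1,d(x,V)/\lambda\},$$
$$f(x)=\big(x-w(x)(\mu_j-\mu_i),\ \lambda w(x),\ 3\lambda w'(x)\big).$$
Since $L\le4\lambda$, the map $f$ is $\sqrt{35}$-Lipschitz and its inverse is $\sqrt{17}$-Lipschitz. Its distortion is therefore below $25$.

The new centroids are $\mu_i'=(\mu_i,0,3\lambda|V'|/|C_i|)$ and $\mu_j'=(\mu_i,\lambda,3\lambda)$. A point $x\in V'$ is sent to $(x,0,3\lambda)$, which is strictly closer to $\mu_j'$. This is again a contradiction.

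Thus $C_i$ is a connected component of the graph joining points at distance less than $\lambda$. It follows that $\mathcal C$ is a pruning of the single-linkage tree. Dynamic programming finds the cheapest pruning into $k$ clusters, as in [4, 5], and that pruning is $\mathcal C$. ∎

## 6 Discussion and Open Questions

Every Euclidean $k$-median or $k$-means instance lies within constant Euclidean distortion of an instance that we can solve exactly. Restricting perturbations to Euclidean ones therefore costs at most a constant in the resilience required, for both the exact and the relaxed definition.

The most immediate question is the true value of this constant, since ours is far too large to be practical. In the centroid model we have treated only $\epsilon=0$. There a center can average many lifted directions, and Lemma 3.9 no longer applies. Two further cases remain open: perturbations confined to the original space when its dimension is $o(\log^2n)$, and the min-sum objective.

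## References

[1] P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, E. Welzl. Clustering under perturbation stability in near-linear time. arXiv:2009.14358.

[2] H. Angelidakis, K. Makarychev, Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC 2017.

[3] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France, 1983.

[4] P. Awasthi, A. Blum, O. Sheffet. Center-based clustering under perturbation stability. arXiv:1009.3594.

[5] M.-F. Balcan, Y. Liang. Clustering under perturbation resilience. arXiv:1112.0826.

[6] M.-F. Balcan, C. White. Clustering under local stability: bridging the gap between worst-case and beyond worst-case analysis. arXiv:1705.07157.

[7] Y. Bilu, N. Linial. Are stable instances easy? Combin. Probab. Comput., 2012.

[8] V. Cohen-Addad, C. Schwiegelshohn. On the local structure of stable clustering instances. arXiv:1701.08423.

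[9] A. Dutta, A. Vijayaraghavan, A. Wang. Clustering stable instances of Euclidean $k$-means. arXiv:1712.01241.

[10] L. Engebretsen, P. Indyk, R. O'Donnell. Derandomized dimensionality reduction with applications. SODA 2002.

[11] Z. Friggstad, K. Khodamoradi, M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. arXiv:1807.05443.

[12] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. Polynomial solvability of convex quadratic programming. Dokl. Akad. Nauk SSSR, 1979.

[13] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC 2018.

[14] K. Makarychev, Y. Makarychev. Certified algorithms: worst-case analysis and beyond. ITCS 2020.

[15] K. Makarychev, Y. Makarychev. Perturbation resilience. In *Beyond the Worst-Case Analysis of Algorithms*, Cambridge University Press, 2020.

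[16] R. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[17] I. J. Schoenberg. Metric spaces and completely monotone functions. Ann. of Math., 1938.
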